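# Learning Total Orders with Few Mistakes and Few Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a learner that selects its own queries can identify a total order on $n$ elements when it is allowed only $cn$ prediction mistakes, for a constant $c\ge1$. Counting suggests that about $n^{1+1/c}$ trials are needed. We show that the true exponent is a step function of $c$. For deterministic learners, the optimal worst-case number of trials is $\Theta(n^{1+1/\lfloor c\rfloor})$. For randomized learners, the steps are given by the *fusible numbers* $0,\frac12,\frac34,\frac78,\dots,1,\frac98,\dots$, a set of order type $\varepsilon_0$. If $c-1$ is not itself fusible and $f$ is the largest fusible number below it, then the optimal expected number of trials is $\Theta(n^{1+1/(1+f)})$. All upper bounds are achieved in polynomial time, and the lower bounds are unconditional.

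## 1 Introduction

Suppose a learner must rank a set of players. It repeatedly picks two of them, predicts which is stronger, and is told the answer. Goldman, Rivest and Schapire [6] introduced this problem in their study of learner selected query sequences, and observed that a standard sorting algorithm makes $O(n\lg n)$ mistakes. The journal version of their paper [7] lowers this to $n-1$, which is optimal for deterministic learners. Linear insertion achieves $n-1$ mistakes, but it takes order $n^2$ trials to identify the target, where merge sort takes $O(n\lg n)$. We ask how soon a learner can finish if it may make $c$ mistakes per element.

A run of a deterministic learner is determined by the positions of its mistakes. So a learner that uses at most $Q$ trials and makes at most $cn$ mistakes satisfies $\sum_{i\le cn}\binom Qi\ge n!$, which gives $Q=\Omega(n^{1+1/c})$.

The closest earlier work we know of is by Brodal and Moruz [3], who study branch mispredictions in sorting. They show that an algorithm making $O(dn\lg n)$ comparisons has $\Omega(n\log_d n)$ mispredictions, and that multiway merge sort matches this bound. Their result determines the number of mistakes up to a constant factor. In our range that constant appears in the exponent, so the number of trials is determined only as $n^{1+\Theta(1/c)}$. To our knowledge, the exact exponent has not been considered before.

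We first show that a deterministic learner gains nothing from the fractional part of $c$. In the worst case it needs $\Theta(n^{1+1/\lfloor c\rfloor})$ trials.

Our main result concerns randomized learners. Such a learner still needs $\Omega(n^2)$ expected trials for every $c<3/2$, yet $O(n^{5/3})$ suffice for every $c>3/2$. There is no further improvement until $c=7/4$, where the bound falls to $n^{11/7}$. The next drop is at $c=15/8$. In general, the exponent drops exactly when $c-1$ passes a fusible number. These numbers come from a puzzle about measuring time by lighting fuses at both ends. Erickson, Nivasch and Xu [5] proved that they are well ordered, with order type $\varepsilon_0$.

They arise here because one mistake can locate two elements at once. Think of the elements as random points of $[0,1]$, and suppose the learner can afford $K$ trials per mistake. Let one element be confined to an interval of length $K^{-g}$, and another to an interval of length $K^{-h}$. If the ends of these intervals overlap in length $K^{-z}$, then the elements are in the unexpected order with probability about $K^{g+h-2z}$. When that happens, both lie in the overlap. Setting this probability to $1/K$ gives
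$$z=\frac{g+h+1}{2},$$
which is the rule that generates the fusible numbers. We give an algorithm that arranges such overlaps for almost all elements, and we prove that no learner does better.

## 2 Learning Scenario and Cost Measures

The target is a total order on $n$ elements. In each *trial* the learner chooses a pair that it has not chosen before, predicts their order, and receives the correct answer. A wrong prediction is a *mistake*. Once the answers determine the target, all remaining instances can be predicted correctly, so we end the session there and count the trials used. By then, every two elements that are consecutive in the target must have been compared.

When one of our algorithms calls for a repeated comparison, it takes the answer from memory. This can only reduce both costs. A *polynomial prediction algorithm* spends time polynomial in $n$ on each trial. Throughout, $c$ is a constant, and implied constants may depend on it.

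For deterministic learners, in Section 3, we take the worst case of both costs over all targets. For randomized learners, in Section 4, our algorithm obeys its mistake bound on every run, and its expected number of trials is bounded for every target. The lower bound assumes less: it applies even if the mistake bound holds only in expectation for a uniformly random target.

## 3 Deterministic Learners

We begin with the upper bound, which applies the standard multilevel search (see Bentley and Brown [1]) to insertion sort.

**Theorem 1** *For every integer $r\ge1$, there is a deterministic polynomial prediction algorithm that makes at most $r(n-1)$ mistakes and uses $O(n^{1+1/r})$ trials.*

**Proof:** Let $K=\lceil n^{1/r}\rceil$. Insert the elements one at a time into a sorted list. A new element has at most $K^r$ possible positions. If at most $K^j$ positions remain, divide them into at most $K$ consecutive blocks of size at most $K^{j-1}$. Compare the new element with the separating elements from left to right, always predicting that it is the larger, and stop at the first mistake. This finds its block with at most $K$ trials and one mistake. After $r$ such rounds its position is known. ∎

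We call the case $r=1$ *LinearInsert*.

For the lower bound we use an adversary that moves elements down a tree, in the manner of Borodin, Guibas, Lynch and Yao [2]. The tree is chosen so that a mistake that moves two elements reveals very little about either one.

**Theorem 2** *For every $c\ge1$, a deterministic learner that makes at most $cn$ mistakes on every target uses $\Omega(n^{1+1/\lfloor c\rfloor})$ trials on some target.*

**Proof:** Let $r=\lfloor c\rfloor$ and $K=\lceil\delta n^{1/r}\rceil$, for a small constant $\delta>0$. Consider the infinite tree of intervals whose root is $(0,1)$ and in which every node is divided into $2K+2$ children. We call the two central children *middle* and the others *outer*.

Each element sits at a node, initially the root, and has a range of consecutive *allowed* children. When it arrives at a node, all children are allowed. The adversary answers a trial on $a$ and $b$ as follows.

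1. If their nodes are disjoint intervals, it answers according to the order of those intervals.
2. If they sit at the same node, it declares a mistake and moves them to the two middle children, in the corresponding order.
3. Otherwise one of them, say $b$, sits at or below a child $v$ of the node of $a$. If $a$ has an allowed child strictly on the side of $v$ that contradicts the prediction, the adversary declares a mistake and moves $a$ there. If not, it confirms the prediction and disallows $v$ for $a$. This removes at most one child, from an end of the range.

In addition, an element that completes $K$ trials at one node without moving is moved to a middle child. Thus both middle children are always allowed.

The union of an element's allowed children only shrinks, and each answer holds for every placement of the two elements in their unions. So the answers are consistent with some target. If two elements share a node, either order between them is still possible. Hence the elements end at $n$ distinct nodes.

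Suppose the session has at most $nK$ trials. Mistakes cause at most $2cn$ moves, and the additional rule causes at most $2n$. So for any $s$, at most $(2c+2)n/s$ elements end at depth greater than $s$. At most $3^{s+1}(2K)^r$ nodes of depth at most $s$ can be reached with $r$ or fewer outer steps. Every other element has made at least $r+1$ outer steps, and each outer step has a mistake of its own. For large $n$, the number of mistakes is therefore at least
$$(r+1)\,n\left(1-\frac{2c+2}{s}-3^{s+1}(4\delta)^r\right).$$
Since $c<r+1$, we can choose $s$ large and then $\delta$ small so that this exceeds $cn$. Hence the session has more than $nK$ trials. ∎

## 4 Randomized Learners and Fusible Numbers

We first review the facts we need. The set $\mathcal F$ of *fusible numbers* is the smallest set that contains $0$ and contains
$$g\sim h=\frac{g+h+1}{2}$$
whenever $g,h\in\mathcal F$ and $|g-h|<1$. If $g\le h<g+1$ and $z=g\sim h$, then
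$$h<z\le h+\tfrac12\qquad\text{and}\qquad z<g+1.$$
If $g$ is fusible, then so is $g+1=(g\sim g)\sim(g\sim g)$.

Erickson, Nivasch and Xu prove that $\mathcal F$ is a closed, well-ordered subset of the reals [5, Lemmas 2.3 and 2.4]. Thus each $f\in\mathcal F$ has a successor $f^+$ in $\mathcal F$. Also, each positive number outside $\mathcal F$ lies strictly between some $f$ and $f^+$.

Throughout this section the target is uniformly random. We generate it by giving each element $a$ an independent uniform *key* $x_a\in[0,1]$, which the learner does not see. A learner can relabel the elements at random, so an expected bound in this setting yields the same expected bound for every fixed target.

### 4.1 Locating Two Elements with One Mistake

Given lists of numbers $a_1,\dots,a_p$ and $b_1,\dots,b_q$, the *first-fit matching* takes each $a_i$ in turn and matches it to the first unused $b_j$ with $b_j>a_i$, if there is one. Estimates of the following kind are known from the analysis of bin packing by Shor [10] and by Coffman, Johnson, Shor and Weber [4]. We include a short proof of the form that we use.

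**Lemma 1** *(i) If the numbers are independent and uniform on an interval, and $m=\min(p,q)$, then the first-fit matching has expected size at least $m-3m^{2/3}$.*

*(ii) For any lists, deleting one number changes the size of the matching by at most one.*

**Proof:** (i) Assume $m\ge1$, take the interval to be $[0,1]$, and extend both lists indefinitely. The pair $a_i,b_j$ is matched exactly when $a_i<b_j$, no earlier $b$ is matched to $a_i$, and no earlier $a$ is matched to $b_j$. So the matching of two prefixes is the restriction of the whole matching.

Consider the matching of $a_1,\dots,a_i$ with $b_1,\dots,b_j$, and let $F(i,j)$ be its expected size. Let $u(i,j)$ be its smallest unmatched $a$, or $1$ if there is none. Let $v(i,j)$ be its largest unmatched $b$, or $0$ if there is none. The matching is maximal, so $G=u-v\ge0$.

Adding $a_{i+1}$ enlarges the matching exactly when $a_{i+1}<v(i,j)$. Then adding $b_{j+1}$ enlarges it exactly when $b_{j+1}>u(i+1,j)$. Since $u(i+1,j)\le u(i,j)$,
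$$F(i+1,j+1)-F(i,j)\ge 1-\mathbf E\,G(i,j).\tag{1}$$

If $a_{i+1}$ falls between $v(i,j)$ and $u(i,j)$, it becomes the new value of $u$. Otherwise $u$ does not change. Hence
$$\mathbf E[u(i,j)-u(i+1,j)]=\tfrac12\mathbf E\,G(i,j)^2,$$
and so $\sum_{i\ge0}\mathbf E\,G(i,j)^2\le2$ for every $j$.

Let $W=\lceil m^{2/3}\rceil$. By averaging, some $d\in\{0,\dots,W-1\}$ satisfies
$$\sum_{j=0}^{m-1}\mathbf E\,G(j+d,j)^2\le 2m/W.$$
By Cauchy–Schwarz, $\sum_{j=0}^{m-1}\mathbf E\,G(j+d,j)\le\sqrt2\,m^{2/3}$. Summing (1) along this diagonal gives
$$F(p,q)\ge F(m,m-d)\ge m-d-\sqrt2\,m^{2/3}\ge m-3m^{2/3}.$$

(ii) Run the two matchings side by side and compare their sets of unused $b$'s. Just after the deletion, these sets are equal or have the form $U$ and $U\cup\{b\}$. In the second case the next $a$ either does the same thing in both runs, or takes $b$ from the larger set and at most one number from the smaller. So the inclusion persists, with a difference of at most one element. The claim follows by counting the used $b$'s. ∎

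**Theorem 3** *Let $f$ be fusible and $c>1+f$. There is a randomized polynomial prediction algorithm that never makes more than $cn$ mistakes and, on every target, uses $O(n^{1+1/(1+f)})$ trials in expectation.*

**Proof:** For $f=0$, and for small $n$, use *LinearInsert*. Otherwise, fix a binary tree that derives $f$ from zeros by the fusing rule, and let $D$ be its height. The value of each node is a multiple of $2^{-D}$ and is at most $f$. Induction on the tree shows that
$$\sum_{\text{internal nodes}}2^{-\text{depth}}=2f.\tag{2}$$
Let $K$ be the largest $2^D$-th power of an integer such that $K^{1+f}\le n$. Then $K=\Theta(n^{1/(1+f)})$, and we must show that $O(nK)$ trials suffice. Let $\lambda$ be a large integer constant.

*The algorithm.* Take $K^f-1$ elements as *pivots* and merge sort them. Their keys cut $[0,1]$ into $K^f$ intervals. For each node value $z$, group these into $K^z$ consecutive blocks of $K^{f-z}$ intervals each. We call the blocks the *level-$z$ intervals*. These partitions are nested, and level $0$ is trivial. To *locate* an element at level $z$ is to find the level-$z$ interval that contains its key.

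Let $N$ be the largest multiple of $2^D\lambda K^f$ that does not exceed the number of non-pivots. Put $N$ non-pivots in a list, and locate the others at level $f$ by binary search. The work so far takes $O(K^f\lg n)=o(n)$ trials.

The list is located at level $f$ by recursion on the tree. A leaf does nothing. A node of value $z=g\sim h$, with $g\le h$, splits its list into halves $A$ and $B$. Its children locate $A$ at level $g$ and $B$ at level $h$. The node then locates both at level $z$ by the procedure *CrossSweep* below.

Finally, *LinearInsert* sorts the elements within each level-$f$ interval, at a total cost of at most $n$ mistakes.

There is one safeguard. If $\lfloor(c-1)n\rfloor$ mistakes occur before the final step, the algorithm abandons its work and runs *LinearInsert* on all the elements. So it never makes more than $cn$ mistakes. We analyze the algorithm without the safeguard, and then show that the safeguard is rarely used.

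*The procedure CrossSweep.* Let the node's list have $N'=N/2^{\text{depth}}$ elements. Put
$$\mu=\lambda K^z,\qquad T=\frac{N'}{2\mu},\qquad R=K^{z-h}.$$
These are integers. Also $T=\Omega(K)$ and $R\le\sqrt K$, so $R/T=o(1)$.

Divide $A$ and $B$, by position in the list, into sublists $A_1,\dots,A_T$ and $B_1,\dots,B_T$ of size $\mu$. Sublists with any other index are empty. Call an element *pending* until it has been located at level $z$.

Process the level-$h$ intervals $J$ from left to right. Let $I$ be the level-$g$ interval containing $J$, and let $S_1,\dots,S_R$ be the level-$z$ intervals of $J$ from left to right. For $s=1-R,\dots,T$, and for each $s$ for $i=1,\dots,R$, hold the following *meeting* at $S=S_i$. Let $A'$ consist of the pending members of $A_s$ in $I$, and $B'$ of the pending members of $B_{s+i}$ in $J$.

1. Take each $a\in A'$ in list order. Compare it with the still pending $b\in B'$ in list order, predicting $x_a>x_b$. On first finding $x_a<x_b$, declare $a$ and $b$ *matched*, locate both in $S$, and go to the next $a$.
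2. Compare each $a\in A'$ that is still pending with the right end of $S$, predicting that $a$ is larger. If it is smaller, locate it in $S$.
3. Compare each $b\in B'$ that is still pending with the left end of $S$, predicting that $b$ is smaller. If it is larger, locate it in $S$.

The ends of $S$ are pivots, except for $0$ and $1$, which require no trial.

*Correctness.* Under this schedule, each nonempty $A_s$ visits the level-$z$ intervals of $I$ from left to right. Each nonempty $B_t$ visits those of $J$ from right to left.

We claim that when a meeting begins, $A'$ contains exactly the members of $A_s$ in $I$ that are not to the left of $S$, and $B'$ contains exactly the members of $B_{s+i}$ in $J$ that are not to the right of $S$. Given this, an outcome $x_a<x_b$ in step 1 forces both keys into $S$. Steps 2 and 3 then remove precisely the remaining members that lie in $S$. So the claim follows by induction over the meetings.

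It also follows that step 1 produces the first-fit matching between the members of $A_s$ in $S$ and the members of $B_{s+i}$ in $S$.

*Trials.* The total length of $j$ consecutive spacings, out of $P$ spacings cut by uniform points, has mean $j/P$ and second moment $j(j+1)/(P(P+1))$. So a level-$y$ interval has mean length $K^{-y}$ and mean squared length at most $2K^{-2y}$.

A meeting uses at most $\alpha\beta+\alpha+\beta$ trials, where $\alpha$ counts the members of $A_s$ in $I$ and $\beta$ counts the members of $B_{s+i}$ in $J$. Both have mean at most $\mu K^{-g}\le\lambda K$. By Cauchy–Schwarz and the fusing rule,
$$\mathbf E[\alpha\beta]=\mu^2\,\mathbf E\big[|I|\,|J|\big]\le2\lambda^2K^{2z-g-h}=2\lambda^2K.$$
There are $K^z(T+R)=O(n)$ meetings at each of the constantly many nodes, so the sweeps use $O(nK)$ expected trials. The final step uses at most $\frac12n^2\cdot K^f\cdot2K^{-2f}=O(nK)$ expected trials.

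*Mistakes.* Condition on the keys of the pivots. Consider one sweep, and let $Z$ be the number of pairs that it matches. It makes at most $Z+(N'-2Z)=N'-Z$ mistakes.

Fix a level-$z$ interval $S$ and an index $s$ with $1\le s\le T-R$. The two sublists that meet at $S$ have $X$ and $Y$ members there, where $X$ and $Y$ are independent binomials with the same mean $\nu=\mu|S|$. We have
$$\mathbf E\min(X,Y)=\nu-\tfrac12\mathbf E|X-Y|\ge\nu-\sqrt\nu.$$
Given which elements lie in $S$, their keys are independent and uniform there. By Lemma 1(i) and Jensen's inequality, the meeting matches at least $\nu-\sqrt\nu-3\nu^{2/3}$ pairs in expectation.

This expression is convex in $\nu$, and the average of $\nu$ over the $K^z$ intervals is $\lambda$. Therefore
$$\mathbf EZ\ge(T-R)K^z\big(\lambda-4\lambda^{2/3}\big)=\frac{N'}2\big(1-4\lambda^{-1/3}-o(1)\big).$$

Let $Z^*$ be the number of pairs matched in all the sweeps. By (2), the sweeps make at most $2fN-Z^*$ mistakes, and
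$$\mathbf E[2fN-Z^*]\le fn\big(1+4\lambda^{-1/3}+o(1)\big).$$
Choose $\lambda$ so that $f(1+4\lambda^{-1/3})<c-1$.

The sublists do not depend on the keys. So in each of the at most $D$ sweeps that contain a given element, changing its key amounts to one deletion from a first-fit instance and one insertion into a first-fit instance. By Lemma 1(ii), this changes $Z^*$ by at most $2D$. McDiarmid's bounded differences inequality [8] gives
$$\Pr[Z^*\le\mathbf EZ^*-t]\le\exp\!\big(-t^2/(2D^2N)\big).$$
Hence the safeguard is used with probability $e^{-\Omega(n)}$, and it adds $o(1)$ to the expected number of trials. ∎

### 4.2 The Minimum Number of Mistakes

Our lower bound on trials uses the fact that about one mistake per element is needed, however many trials are allowed. We obtain the exact value. The proof combines a linear independence argument, of the kind used for teaching by Samei, Semukhin, Yang and Zilles [9], with the monomials that Varchenko and Gelfand [11] use for functions on the regions of a hyperplane arrangement. Let $H_n=\sum_{k=1}^n1/k$.

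**Theorem 4** *Every learner makes at least $n-H_n$ expected mistakes on a uniformly random target, and LinearInsert makes exactly this many.*

**Proof:** *LinearInsert* errs once on the $k$th element unless that element is the largest so far. Its expected number of mistakes is thus $\sum_k(1-1/k)=n-H_n$.

For the lower bound we may fix the learner's coins. For $i<j$, let $y_{ij}$ be the function on targets that is $1$ if $i$ precedes $j$ and $0$ otherwise. For a target $\pi$, let $p_\pi$ be the product of the indicators of the correct answers to the trials on which the learner errs. This is a polynomial in the $y_{ij}$ whose degree is at most the number of mistakes, and $p_\pi(\pi)=1$.

Suppose $p_\pi(\sigma)=1$ for some $\sigma\ne\pi$. At the first trial on which the two runs receive different answers, the run on $\pi$ must be correct and the run on $\sigma$ mistaken. So if the targets are ordered lexicographically by their sequences of correct and mistaken trials, the matrix $(p_\pi(\sigma))$ is triangular. The $p_\pi$ are therefore linearly independent. It follows that the number of targets with at most $d$ mistakes is at most the dimension of the space of functions of degree at most $d$.

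We have $y_{ij}^2=y_{ij}$, and for $i<j<k$,
$$y_{ik}y_{jk}=y_{ij}y_{jk}+(1-y_{ij})y_{ik}.$$
Applying either identity to a monomial lowers the sum of its second indices and does not raise its degree. So the space is spanned by the monomials of degree at most $d$ whose second indices are distinct. Such monomials are counted, by degree, by the coefficients of $\prod_{k=1}^n(1+(k-1)t)$.

Divided by $n!$, this product is the generating function of a sum of independent bits with means $1-1/k$. The number of mistakes stochastically dominates that sum, and the theorem follows. ∎

### 4.3 A Lower Bound on the Number of Trials

We now show that Theorem 3 cannot be improved until $c-1$ reaches the next fusible number. The idea is to give each element a fusible label that bounds how well it has been located, in such a way that each mistake adds at most one to the sum of the labels.

**Theorem 5** *Let $f$ be fusible and $0<c<1+f^+$. A randomized learner that makes at most $cn$ expected mistakes on a uniformly random target uses $\Omega(n^{1+1/(1+f)})$ expected trials.*

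**Proof:** Let $Q\ge n-1$ be the expected number of trials. Let $L$ be a large constant, assume $n\ge L$, and put
$$K=\frac{2LQ}{n},\qquad\Lambda=KL^2.$$
Both are at least $1$. We assume that $\Lambda^{1+f}<n$ and derive a contradiction. This will prove that $Q\ge n^{1+1/(1+f)}/(2L^3)$.

Divide $[0,1]$ into $C=\lceil n/L\rceil\le2n/L$ equal *cells*. Call a trial *close* if its two keys lie in the same cell, and *far* otherwise.

*Close mistakes.* Consider one cell. Condition on the learner's coins, on which elements lie in the cell, and on all keys outside it. If the cell has $m$ elements, their order is uniformly random, and every trial that is not between two of them has a fixed answer. So the trials within the cell form a learner for these $m$ elements. By Theorem 4, they include at least $m-H_m\ge m-2\sqrt m$ expected mistakes. Summing over the cells, the expected number of close mistakes is at least
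$$n-2\sqrt{nC}\ge n\big(1-3/\sqrt L\big).\tag{3}$$

*Windows and accidents.* The *window* of an element $a$ is the interval between the nearest keys below and above $x_a$, among the elements with which $a$ has been compared so far. We use $0$ or $1$ if there is no such key. Let $w_a$ be the length of the window.

Given the coins, the history, and all the other keys, $x_a$ is uniform on its window. If $a$ and $b$ have not been compared, then given the coins, the history, and the remaining keys, $x_a$ and $x_b$ are independent and uniform on their windows. Both facts hold because the history imposes exactly the inequalities that were observed.

A mistake *hits* $a$ if it shrinks the window of $a$. An *epoch* of $a$ begins at the start of the session and after each hit on $a$.

Consider a trial between $a$ and $b$, and let $w_a,w_b$ be the lengths of their windows just before it. We say that $a$ has an *accident* in each of the following cases.

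1. The trial hits $a$, and the new window of $a$ is shorter than $\sigma=\max\big(w_a/K,\sqrt{w_aw_b/K}\big)$.
2. The trial is close, and $w_a>KL/n$.
3. The trial does not hit $a$, and it is the first in the current epoch to leave the window of $a$ shorter than $1/L$ times its length at the start of that epoch.

For an accident of the first kind, suppose the prediction is $x_a>x_b$; the other case is symmetric. If $l$ is the left end of the window of $a$, the accident requires $l<x_a<x_b<l+\sigma$. Its conditional probability is at most
$$\min\left(\frac{\sigma}{w_a},\frac{\sigma^2}{w_aw_b}\right)=\frac1K.$$

An accident of the second kind requires $x_a$ to fall in the cell of $x_b$, which has length at most $L/n$. Its conditional probability is also at most $1/K$.

For the third kind, condition on the coins, on the keys other than $x_a$, and on the history up to the start of an epoch. There is then only one continuation in which $a$ is not hit. Indeed, a comparison of $a$ with a key inside its window must come out as predicted, and every other answer is already fixed. The accident requires $x_a$ to lie in the first window of this continuation that is too short. So it has probability at most $1/L$ per epoch.

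The expected number of epochs is at most $n+2cn$. Hence the expected number of accidents is at most
$$\frac{4Q}K+\frac{(1+2c)n}L=\frac{(3+2c)n}{L}.\tag{4}$$

*Labels.* Call an element *active* as long as it has had no accident and no close trial. Each element $a$ has a label $\varphi_a$, initially $0$. After a far mistake between $a$ and $b$, we update the labels according to which of the two were active before the trial.

- If both were active and $|\varphi_a-\varphi_b|<1$, replace both labels by $\varphi_a\sim\varphi_b$.
- If both were active and $|\varphi_a-\varphi_b|\ge1$, add $1$ to the smaller label.
- If only one was active, add $1$ to its label.

Labels change at no other time. They remain fusible and never decrease. Their sum is at most the number of far mistakes.

We claim that for every active $a$, the window at the start of its current epoch had length at least $\Lambda^{-\varphi_a}$. Since $a$ has had no accident of the third kind, the claim implies
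$$w_a\ge\Lambda^{-\varphi_a}/L.\tag{5}$$

The claim holds initially, and raising a label preserves it. So we need only check a trial with some $b$ that hits $a$ and leaves $a$ active. Such a trial is a far mistake. Let $w_a'$ and $\varphi_a'$ be the new length and label. Since there is no accident, $w_a'\ge\sigma$.

If $\varphi_a'=\varphi_a+1$, then (5) gives
$$w_a'\ge\frac{w_a}{K}\ge\frac{\Lambda^{-\varphi_a}}{KL}\ge\Lambda^{-\varphi_a'}.$$
Otherwise $b$ was active, and either the two labels were fused or $\varphi_a'=\varphi_a\ge\varphi_b+1$. In both cases $2\varphi_a'\ge\varphi_a+\varphi_b+1$. Applying (5) to both elements gives
$$(w_a')^2\ge\frac{w_aw_b}K\ge\frac{\Lambda^{-\varphi_a-\varphi_b}}{KL^2}\ge\Lambda^{-2\varphi_a'}.$$
This proves the claim.

*Far mistakes.* Let $a$ be an element that never has an accident and is not alone in its cell. One of its neighbors in the target lies in the same cell, so $a$ has a close trial. Just before the first such trial, $a$ is active and $w_a\le KL/n$. Together with (5), this gives
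$$\Lambda^{1+\varphi_a}\ge n>\Lambda^{1+f}.$$
Thus $\varphi_a>f$. Since $\varphi_a$ is fusible, $\varphi_a\ge f^+$.

At most $C$ elements are alone in their cells. So by (4), the expected number of far mistakes is at least $f^+n\,(1-(5+2c)/L)$. Adding (3), we obtain
$$c\ge1-\frac3{\sqrt L}+f^+\left(1-\frac{5+2c}L\right).$$
For large $L$, this contradicts $c<1+f^+$. ∎

Theorems 3 and 5 together give our main result.

**Corollary 1** *Let $c>1$, suppose $c-1$ is not fusible, and let $f$ be the largest fusible number below $c-1$. The optimal expected number of trials for a randomized learner that makes at most $cn$ mistakes is $\Theta(n^{1+1/(1+f)})$.*

If we prescribe the number of trials instead, no values need to be excluded.

**Corollary 2** *Let $0<\gamma\le1$, and let $g$ be the smallest fusible number with $g\ge1/\gamma-1$. The optimal mistake bound for a randomized learner that uses at most $n^{1+\gamma}\lg n$ expected trials is $(1+g+o(1))\,n$.*

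**Proof:** Since $1/(1+g)\le\gamma$, Theorem 3 achieves every $c>1+g$ within the allowed number of trials when $n$ is large. If $g=0$, the lower bound is Theorem 4. Otherwise take $c\in(1,1+g)$, arbitrarily close to $1+g$, with $c-1$ not fusible. The number $f$ of Corollary 1 is less than $g$, and hence less than $1/\gamma-1$. So $1/(1+f)>\gamma$, and a mistake bound of $cn$ requires too many trials. ∎

With this many trials, counting suggests about $n/\gamma$ mistakes. By Corollary 2, a randomized learner can attain that value exactly when $1/\gamma-1$ is fusible.

## 5 Conclusions and Open Problems

Table 1 lists the optimal numbers of trials. A deterministic learner can use only whole mistakes per element. A randomized learner can share one mistake between two elements, and the fusible numbers describe exactly what repeated sharing achieves.

| Mistake bound $cn$ | Deterministic, worst case | Randomized, expected |
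|---|---|---|
| $1\le c<3/2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $3/2<c<7/4$ | $\Theta(n^2)$ | $\Theta(n^{5/3})$ |
| $7/4<c<15/8$ | $\Theta(n^2)$ | $\Theta(n^{11/7})$ |
| $15/8<c<31/16$ | $\Theta(n^2)$ | $\Theta(n^{23/15})$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $2\le c<17/8$ | $\Theta(n^{3/2})$ | $\Theta(n^{3/2})$ |
| $17/8<c<35/16$ | $\Theta(n^{3/2})$ | $\Theta(n^{25/17})$ |
| $f<c-1<f^+$ | $\Theta(n^{1+1/\lfloor c\rfloor})$ | $\Theta(n^{1+1/(1+f)})$ |

*Table 1: Trials needed to identify a total order.*

We have not determined the shape of the individual steps. For example, the number of trials falls from $n^2$ to $n^{5/3}$ as the mistake bound crosses $\frac32n\pm o(n)$, but we do not know its value at exactly $\frac32n$. It would also be interesting to find the trade-off when $c$ grows with $n$, or when the learner starts with a known partial order.
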